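\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{assumption}{A1}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\SG}{\operatorname{SG}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Am}{\mathbf{A}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\D}{\mathsf{D}}

\title{A Short Proof of Tight High Probability Bounds for\\ Linear Stochastic Approximation with Fixed Stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
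This paper gives a short proof of the high probability bound of Durmus, Moulines, Naumov, Samsonov, Scaman and Wai for linear stochastic approximation (LSA) with fixed stepsize. We split the error into a sum of independent vectors and a remainder. A Chernoff bound controls the sum. One scalar recursion, for the largest $L^p$ norm of a one-dimensional projection, controls the remainder together with the initial condition. No estimate on products of random matrices, second-order expansion, or Rosenthal or Burkholder inequality is needed. The assumptions and the range of stepsizes are those of the original theorem, and the conclusion is stronger: the explicit dimension factor disappears, and the polynomial term is linear instead of quadratic in the moment order.
\end{abstract}

\section{Introduction}

Linear stochastic approximation estimates the solution $\theta^\star$ of a system $\bar A\theta=\bar b$ in $\R^d$ from i.i.d.\ unbiased observations $\{(\Am_n,\bv_n):n\ge1\}$ of $(\bar A,\bar b)$. With a fixed stepsize $\alpha>0$, its iterates are
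\begin{equation}\label{eq:lsa}
\theta_{n}=\theta_{n-1}-\alpha\{\Am_{n}\theta_{n-1}-\bv_{n}\},\qquad n\ge1 .
\end{equation}
For small $\alpha$, the stationary error is approximately Gaussian with covariance $\alpha\Sigma$, where $\Sigma$ solves a Lyapunov equation \cite{pflug,tight}. The main theorem of Durmus, Moulines, Naumov, Samsonov, Scaman and Wai \cite[Theorem~1]{tight} is a finite-time counterpart of this fact. It bounds $|u^\top(\theta_n-\theta^\star)|$ by a sub-Gaussian term with the correct variance in the direction $u$, a transient term, and a correction of order $\alpha$ up to a logarithm. The correction is polynomial in the inverse failure probability, which cannot be avoided \cite[Example~1]{tight}.

The proof in \cite{tight} expands the error into four terms by the perturbation method of \cite{aguech}. Two terms are handled with moment bounds for products of random matrices, derived from the uniform smoothness of Schatten classes as in \cite{huang}. The other two call for Rosenthal's inequality with sharp growth of constants, a maximal inequality, Burkholder's inequality and a Hoeffding inequality in Hilbert space. The later work \cite{averaged} keeps both the expansion and the matrix estimate, while \cite{td} takes the stability of the products as a hypothesis and verifies it for temporal difference learning.

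More direct arguments are available for the norm of the error. Moment bounds are given in \cite{mou}, and in \cite{li} by iterating a vector form of Rio's inequality \cite{rio}. For decreasing stepsizes and noise bounded in terms of the iterate, concentration bounds are proved in \cite{chen}, and by an elementary drift argument in \cite{chandak}. These last-iterate estimates are expressed through the overall size of the noise, and do not yield the variance $u^\top\Sigma u$.

Our aim is an elementary proof of the whole statement. We show in Theorem~\ref{th:main} that, for $p\ge2$, $\alpha\lesssim1/p$ and a unit vector $u$, with probability at least $1-2\delta$,
\begin{equation}\label{eq:informal}
|u^\top(\theta_n-\theta^\star)|\le 3\sqrt{\alpha\,u^\top\Sigma u\,\log(2/\delta)}
+c\,\alpha\sqrt{\log(\e/(a\alpha))}\,\log(2/\delta)+c\,\{\alpha p+(1-a\alpha/4)^n\}\,\delta^{-1/p},
\end{equation}
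where $a,c>0$ do not depend on $n,\alpha,p,\delta$. The explicit form of this bound implies \cite[Theorem~1]{tight} with its stated constants.

Several ingredients are borrowed. The leading linear term is that of \cite{aguech,tight}. Splitting one step into a contraction and a conditionally centered part, and then applying a smoothness inequality, is the method of \cite{huang}, also used in \cite{tight,li}. Suprema of directional moments occur as an intermediate bound in \cite[Appendix~C.4]{tight}. Our observation is that such a supremum is itself a norm satisfying Rio's inequality, and that in this norm the entire remainder obeys a closed recursion. This one recursion replaces the matrix product theory and the separate treatment of three of the four terms.

Section~\ref{sec:setting} states the assumptions and the decomposition. Section~\ref{sec:remainder} bounds the remainder, Section~\ref{sec:hp} derives the high probability bound, and Section~\ref{sec:compare} deduces the theorem of \cite{tight}. All auxiliary results, including Rio's inequality, are proved in the appendices from textbook facts.

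\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Sph$ for the unit sphere, and $\|X\|_{L^p}=\E^{1/p}[|X|^p]$ for a real random variable $X$. For a symmetric positive definite matrix $Q$, set $\|x\|_Q=\|Q^{1/2}x\|$ and $\kappa_Q=\lambda_{\max}(Q)/\lambda_{\min}(Q)$. The induced operator norm is $\|B\|_Q=\|Q^{1/2}BQ^{-1/2}\|$, so each of $\|B\|$ and $\|B\|_Q$ is at most $\sqrt{\kappa_Q}$ times the other. Finally, $X\in\SG(s^2)$ means that $X$ is centered and $\E[\e^{\lambda X}]\le\e^{\lambda^2s^2/2}$ for all $\lambda\in\R$. The parameters $s^2$ add over independent sums.

\section{Linear Stochastic Approximation: Assumptions and Error Decomposition}\label{sec:setting}

Throughout, $\theta_0$ is deterministic and we work under the hypothesis of \cite[Theorem~1]{tight}.

\begin{assumption}
The pairs $(\Am_n,\bv_n)$, $n\ge1$, are i.i.d.\ with mean $(\bar A,\bar b)$, and for some $C_b,C_A>0$:
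\begin{enumerate}
\item[(i)] $u^\top(\bv_1-\bar b)\in\SG(C_b^2)$ for every $u\in\Sph$;
\item[(ii)] $\|\Am_1\|\le C_A$ almost surely;
\item[(iii)] all eigenvalues of $\bar A$ have positive real part.
\end{enumerate}
\end{assumption}

By (iii), $Q=\int_0^\infty\e^{-t\bar A^\top}\e^{-t\bar A}\,\mathrm dt$ is the positive definite solution of $\bar A^\top Q+Q\bar A=\Id$. We use the constants of \cite{tight}: for $p\ge2$,
\begin{equation}\label{eq:constants}
a=\frac1{2\|Q\|},\qquad b_Q=2\sqrt{\kappa_Q}\,C_A,\qquad C_\eps^2=2C_b^2+8C_A^2\|\theta^\star\|^2,\qquad \bar\alpha_p=\frac{a}{2b_Q^2(p-1)}\le\bar\alpha_2 .
\end{equation}
We also set
\[
G=\Id-\alpha\bar A,\qquad \tilde\Am_n=\Am_n-\bar A,\qquad \eps_n=\bv_n-\bar b-\tilde\Am_n\theta^\star .
\]
By (ii), $\|\bar A\|_Q\le b_Q/2$, and $\|\tilde\Am_n\|_Q\le b_Q$ almost surely. The next two statements are standard, and their proofs are in Appendix~\ref{app:setting}.

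\begin{proposition}\label{prop:contraction}
Under A1, $a\le\|\bar A\|_Q$. If $\alpha\in(0,\bar\alpha_2]$, then $\|G\|_Q^2\le1-3a\alpha/2$. In particular, $a\alpha<1$ and $\|G^k\|^2\le\kappa_Q(1-a\alpha)^k$ for all $k\ge0$.
\end{proposition}

\begin{lemma}\label{lem:sg}
(i) Under A1, $w^\top\eps_1\in\SG(C_\eps^2\|w\|^2)$ for every $w\in\R^d$.
(ii) If $X\in\SG(s^2)$ with $s>0$, then $\|X\|_{L^p}\le s\sqrt p$ for every $p\ge2$.
\end{lemma}

Recursion \eqref{eq:lsa} can be written $\theta_n-\theta^\star=(G-\alpha\tilde\Am_n)(\theta_{n-1}-\theta^\star)+\alpha\eps_n$. Define the linear term $J_n$ and the remainder $R_n$ by
\begin{equation}\label{eq:decomp}
\theta_n-\theta^\star=J_n+R_n,\qquad J_n=\alpha\sum_{k=0}^{n-1}G^k\eps_{n-k}.
\end{equation}
Subtracting $J_n=GJ_{n-1}+\alpha\eps_n$ from the recursion gives
\begin{equation}\label{eq:R}
R_n=GR_{n-1}-\alpha\tilde\Am_n(R_{n-1}+J_{n-1}),\qquad R_0=\theta_0-\theta^\star .
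\end{equation}
For fixed $n$, both $J_n$ and $R_n$ have moments of all orders, by A1-(ii) and Lemma~\ref{lem:sg}.

\section{Weak Moment Bounds for the Remainder}\label{sec:remainder}

Fix $p\ge2$. For a random vector $X$ in $\R^d$ with finite $p$-th moment, consider the weak moment
\[
[X]_p=\sup_{v\in\Sph}\|v^\top Q^{1/2}X\|_{L^p}.
\]
It satisfies the triangle inequality, and $[x]_p=\|x\|_Q$ for deterministic $x$. By homogeneity,
\begin{equation}\label{eq:homog}
\|w^\top Q^{1/2}X\|_{L^p}\le\|w\|\,[X]_p\qquad\text{for all }w\in\R^d .
\end{equation}

\begin{lemma}\label{lem:weak}
Let $X,Y$ be random vectors with finite $p$-th moments.
\begin{enumerate}
\item[(i)] If the matrix $B$ is independent of $X$ and $\|B\|_Q\le\beta$ almost surely, then $[BX]_p\le\beta[X]_p$.
\item[(ii)] If $\E[Y\mid X]=0$, then $[X+Y]_p^2\le[X]_p^2+(p-1)[Y]_p^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v\in\Sph$. For (i), write $v^\top Q^{1/2}BX=w^\top Q^{1/2}X$ with $w=(Q^{1/2}BQ^{-1/2})^\top v$. Then $\|w\|\le\beta$, and \eqref{eq:homog} applies conditionally on $B$. For (ii), apply the same inequality for real variables (Lemma~\ref{lem:rio} in Appendix~\ref{app:rio}) to $v^\top Q^{1/2}X$ and $v^\top Q^{1/2}Y$, and take the supremum over $v$.
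\end{proof}

The following estimate is the central step of the paper.

\begin{proposition}\label{prop:R}
Let A1 hold, $p\ge2$ and $\alpha\in(0,\bar\alpha_p]$. For all $n\in\N$ and $u\in\Sph$,
\[
\|u^\top R_n\|_{L^p}\le\sqrt{\kappa_Q}\,(1-a\alpha/4)^n\|\theta_0-\theta^\star\|+4\kappa_QC_AC_\eps a^{-1}\,\alpha p .
\]
\end{proposition}

\begin{proof}
Proposition~\ref{prop:contraction} gives $\|Q^{1/2}G^k\|^2\le\|Q\|\|G\|_Q^{2k}\le\|Q\|(1-a\alpha)^k$. By Lemma~\ref{lem:sg}-(i) and independence, for $v\in\Sph$ the variable $v^\top Q^{1/2}J_n$ is therefore sub-Gaussian with parameter $\alpha^2C_\eps^2\|Q\|\sum_{k\ge0}(1-a\alpha)^k=\alpha C_\eps^2\|Q\|/a$. Lemma~\ref{lem:sg}-(ii) yields
\begin{equation}\label{eq:Jweak}
[J_n]_p^2\le p\,\alpha\,C_\eps^2\|Q\|/a,\qquad n\in\N .
\end{equation}
In \eqref{eq:R}, the matrix $\tilde\Am_n$ is centered and independent of $(R_{n-1},J_{n-1})$. Applying Lemma~\ref{lem:weak}-(ii), then Lemma~\ref{lem:weak}-(i) to each term, we get
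\begin{align}
[R_n]_p^2&\le(1-3a\alpha/2)[R_{n-1}]_p^2+(p-1)\alpha^2b_Q^2\,[R_{n-1}+J_{n-1}]_p^2\notag\\
&\le(1-a\alpha/2)[R_{n-1}]_p^2+2p^2\alpha^3b_Q^2C_\eps^2\|Q\|/a .\label{eq:key}
\end{align}
The second line uses $[X+Y]_p^2\le2[X]_p^2+2[Y]_p^2$, the stepsize condition $2(p-1)\alpha b_Q^2\le a$, and \eqref{eq:Jweak}. Since $[R_0]_p^2\le\|Q\|\|\theta_0-\theta^\star\|^2$, iterating \eqref{eq:key} gives
\[
[R_n]_p^2\le\|Q\|\bigl\{(1-a\alpha/2)^n\|\theta_0-\theta^\star\|^2+(2p\alpha b_QC_\eps/a)^2\bigr\}.
\]
Finally, \eqref{eq:homog} with $w=Q^{-1/2}u$ shows that $\|u^\top R_n\|_{L^p}^2\le[R_n]_p^2/\lambda_{\min}(Q)$. Take square roots, and use $\sqrt{1-a\alpha/2}\le1-a\alpha/4$ and $b_Q=2\sqrt{\kappa_Q}C_A$.
\end{proof}

Two features of this argument explain its length. First, Lemma~\ref{lem:weak}-(ii) retains the cancellation among the centered terms in \eqref{eq:R}. Summing them by Minkowski's inequality loses a factor $\alpha^{-1/2}$, and the second-order expansion in \cite{tight} compensates for that loss. Second, weak moments match A1-(i), which only constrains projections of the noise. With $\E^{1/p}[\|\cdot\|_Q^p]$ in place of $[\cdot]_p$, the bound \eqref{eq:Jweak} would acquire a factor $d$. The result would then contain $\sqrt d$, which for $p>2$ is worse than the factor $d^{1/p}$ in \cite{tight}.

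\section{Finite-time High-probability Bounds for the Iterates}\label{sec:hp}

It remains to treat the linear term. For $\alpha\in(0,\bar\alpha_2]$, set $\Sigma_\eps=\E[\eps_1\eps_1^\top]$ and
\begin{equation}\label{eq:Sigma}
\Sigma^\alpha=\alpha\sum_{k\ge0}G^k\Sigma_\eps(G^k)^\top .
\end{equation}
By Proposition~\ref{prop:contraction}, the series converges and is the only solution of $\Sigma^\alpha=G\Sigma^\alpha G^\top+\alpha\Sigma_\eps$. This equation is equivalent to $\bar A\Sigma^\alpha+\Sigma^\alpha\bar A^\top-\alpha\bar A\Sigma^\alpha\bar A^\top=\Sigma_\eps$, so $\Sigma^\alpha$ is the matrix appearing in \cite[Theorem~1]{tight}.

\begin{proposition}\label{prop:J}
Let A1 hold and $\alpha\in(0,\bar\alpha_2]$. For all $n\in\N$, $u\in\Sph$ and $\delta\in(0,1/4)$, with probability at least $1-\delta$,
\[
|u^\top J_n|\le3\sqrt{\alpha\,\{u^\top\Sigma^\alpha u\}\log(2/\delta)}+3\alpha\sqrt{\kappa_Q}\,C_\eps\sqrt{1+\log(1/(a\alpha))}\,\log(2/\delta).
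\]
\end{proposition}

This is a Chernoff bound for a sum of independent real variables, and the computation is in Appendix~\ref{app:J}. The two propositions together give the main result.

\begin{theorem}\label{th:main}
Let A1 hold, $p\ge2$ and $\alpha\in(0,\bar\alpha_p]$. For all $n\in\N$, $u\in\Sph$ and $\delta\in(0,1/4)$, with probability at least $1-2\delta$,
\begin{equation}\label{eq:main}
\alpha^{-1/2}|u^\top(\theta_n-\theta^\star)|\le3\sqrt{\{u^\top\Sigma^\alpha u\}\log(2/\delta)}+\alpha^{1/2}q(\alpha,\delta)+(1-a\alpha/4)^n\Delta(\alpha,\delta),
\end{equation}
where the constants are those of \eqref{eq:constants} and
\begin{align*}
q(\alpha,\delta)&=3\sqrt{\kappa_Q}\,C_\eps\sqrt{1+\log(1/(a\alpha))}\,\log(2/\delta)+4\kappa_QC_AC_\eps a^{-1}\,p\,\delta^{-1/p},\\
\Delta(\alpha,\delta)&=\sqrt{\kappa_Q}\,\|\theta_0-\theta^\star\|\,\alpha^{-1/2}\delta^{-1/p}.
\end{align*}
\end{theorem}

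\begin{proof}
By Markov's inequality, $|u^\top R_n|\le\delta^{-1/p}\|u^\top R_n\|_{L^p}$ with probability at least $1-\delta$. Insert Propositions~\ref{prop:R} and~\ref{prop:J} into \eqref{eq:decomp} and take a union bound.
\end{proof}

We comment on \eqref{eq:main}. If $\alpha\log(2/\delta)\le a/(2b_Q^2)$, one may choose $p=\log(2/\delta)$. Then $\delta^{-1/p}\le\e$, and the correction $q$ is linear in $\log(2/\delta)$, as in Bernstein's inequality.

One may also replace $\Sigma^\alpha$ by the solution $\Sigma$ of $\bar A\Sigma+\Sigma\bar A^\top=\Sigma_\eps$, arguing as in \cite[Proposition~6]{tight}. The difference $M=\Sigma^\alpha-\Sigma$ satisfies $M=GMG^\top+\alpha^2\bar A\Sigma\bar A^\top$. Iterating this identity and using Proposition~\ref{prop:contraction} gives $\|M\|\le\alpha\kappa_Q\|\bar A\Sigma\bar A^\top\|/a$, and \eqref{eq:informal} follows.

\section{Comparison with the Original Bound}\label{sec:compare}

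We now check that nothing in \cite[Theorem~1]{tight} has been lost. That result is stated in terms of the thresholds $\alpha_\infty=a\|\bar A\|_Q^{-2}$ and $\alpha_{p_0,\infty}=\alpha_\infty\wedge\bar\alpha_{p_0}$, and of the constants
\begin{align*}
\D_1&=60\sqrt3\,\e^{4/3},&\D_2&=540\sqrt3\,\e^{1/3}\sqrt{\kappa_Q}\,C_\eps,\\
\D_3&=72\sqrt2\,C_A\kappa_QC_\eps a^{-1}(1-a\alpha_\infty)^{-1},&\D_4&=4C_A\sqrt{\kappa_Q}\,d^{1/p_0}\D_3/a .
\end{align*}
Proposition~\ref{prop:contraction} shows that $a\alpha_\infty\le1$. In case of equality, we read $\D_3=\D_4=+\infty$.

\begin{corollary}[{\cite[Theorem~1]{tight}}]
Let A1 hold, $p_0\ge2$ and $\alpha\in(0,\alpha_{p_0,\infty})$. For all $n\in\N$, $u\in\Sph$ and $\delta\in(0,1/4)$, with probability at least $1-4\delta$,
\[
\alpha^{-1/2}|u^\top(\theta_n-\theta^\star)|<\D_1\sqrt{\{u^\top\Sigma^\alpha u\}\log(2/\delta)}+\alpha^{1/2}q^{(1)}(\alpha,\delta)+(1-a\alpha/4)^n\Delta^{(1)}(\alpha,\delta),
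\]
where
\begin{align*}
q^{(1)}(\alpha,\delta)&=\e\D_3\log^2(1/\delta)+\D_2\sqrt{1+\log(1/(a\alpha))}\,\log^{3/2}(2/\delta)+\D_4\,p_0^2\,\delta^{-1/p_0},\\
\Delta^{(1)}(\alpha,\delta)&=\D_1\sqrt{a^{-1}\kappa_Q\|\Sigma_\eps\|\log(2/\delta)}+\sqrt{\kappa_Q}\,d^{1/p_0}\|\theta_0-\theta^\star\|\,\alpha^{-1/2}\delta^{-1/p_0}.
\end{align*}
\end{corollary}

\begin{proof}
Theorem~\ref{th:main} applies with $p=p_0$. Clearly $3\le\D_1$ and $\Delta\le\Delta^{(1)}$. Since $a\le\|\bar A\|_Q\le\sqrt{\kappa_Q}C_A$, we have $\D_4\ge\D_3\ge4\kappa_QC_AC_\eps/a$. Together with $\D_2>3\sqrt{\kappa_Q}C_\eps$ and $\log(2/\delta)>1$, this gives the strict inequality $q<q^{(1)}$.
\end{proof}

\section{Conclusion}

The high probability bound of \cite[Theorem~1]{tight} follows from the recursion \eqref{eq:key} and a Chernoff bound. This route also removes the factor $d^{1/p_0}$, replaces $p_0^2$ by $p_0$, and lowers the powers $2$ and $3/2$ of the logarithm in the correction to $1$. Independence of $\Am_n$ from the past is used in applying both parts of Lemma~\ref{lem:weak}. We leave open whether an equally short argument exists for Markovian observations.

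\appendix

\section{Proofs of Section~\ref{sec:setting}}\label{app:setting}

\subsection{Proof of Proposition~\ref{prop:contraction}}
For $x\in\R^d$, the Lyapunov equation gives
\[
2a\|x\|_Q^2\le\|x\|^2=2x^\top Q\bar Ax\le2\|\bar A\|_Q\|x\|_Q^2 .
\]
Hence $a\le\|\bar A\|_Q$, and
\[
\|Gx\|_Q^2=\|x\|_Q^2-\alpha\|x\|^2+\alpha^2\|\bar Ax\|_Q^2\le(1-2a\alpha+\alpha^2b_Q^2/4)\|x\|_Q^2 .
\]
For $\alpha\le\bar\alpha_2$ we have $\alpha b_Q^2\le a/2$, so the last factor is at most $1-3a\alpha/2$. The remaining claims follow from $\|G\|_Q^2\ge0$ and $\|G^k\|\le\sqrt{\kappa_Q}\|G\|_Q^k$. \qed

\subsection{Proof of Lemma~\ref{lem:sg}}
(i) We argue as in \cite{tight}. The variable $w^\top\tilde\Am_1\theta^\star$ is centered and bounded in absolute value by $m=2C_A\|\theta^\star\|\|w\|$, so it belongs to $\SG(m^2)$ by Hoeffding's lemma. By the Cauchy--Schwarz inequality,
\[
\E[\e^{\lambda w^\top\eps_1}]\le\E^{1/2}[\e^{2\lambda w^\top(\bv_1-\bar b)}]\,\E^{1/2}[\e^{-2\lambda w^\top\tilde\Am_1\theta^\star}]\le\e^{\lambda^2(C_b^2\|w\|^2+m^2)}=\e^{\lambda^2C_\eps^2\|w\|^2/2}.
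\]
(ii) For $\lambda>0$, we have $|x|^p\le(p/(\e\lambda))^p(\e^{\lambda x}+\e^{-\lambda x})$. The choice $\lambda=\sqrt p/s$ gives $\E[|X|^p]\le2\e^{-p/2}(s\sqrt p)^p\le(s\sqrt p)^p$. \qed

\section{A supporting result for Section~\ref{sec:remainder}}\label{app:rio}

We recall the usual calculus proof of the following inequality.

\begin{lemma}[Rio \cite{rio}]\label{lem:rio}
Let $p\ge2$, and let $X,Y\in L^p$ be real random variables with $\E[Y\mid X]=0$. Then $\|X+Y\|_{L^p}^2\le\|X\|_{L^p}^2+(p-1)\|Y\|_{L^p}^2$.
\end{lemma}

\begin{proof}
We may assume $\|X\|_{L^p}>0$. The function $\phi(t)=\E[|X+tY|^p]$ is $C^2$ by dominated convergence. It is convex and $\phi'(0)=p\,\E[|X|^{p-2}XY]=0$, so $\phi\ge\phi(0)>0$. By H\"older's inequality,
\[
\phi''(t)=p(p-1)\E[|X+tY|^{p-2}Y^2]\le p(p-1)\phi(t)^{1-2/p}\|Y\|_{L^p}^2 .
\]
Let $g=\phi^{2/p}$. Then $g'(0)=0$ and, since $2/p\le1$, we have $g''\le(2/p)\phi^{2/p-1}\phi''\le2(p-1)\|Y\|_{L^p}^2$. Taylor's formula gives $g(1)\le g(0)+(p-1)\|Y\|_{L^p}^2$.
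\end{proof}

\section{Proof of Proposition~\ref{prop:J}}\label{app:J}

Set
\[
\gamma=a\alpha\in(0,1),\qquad \ell=1+\log(1/\gamma),\qquad s=\alpha\sqrt{\kappa_Q}\,C_\eps,\qquad \sigma=\sqrt{\alpha\,u^\top\Sigma^\alpha u}.
\]
We have $u^\top J_n=\sum_{k=0}^{n-1}X_k$, where the variables $X_k=\alpha u^\top G^k\eps_{n-k}$ are independent. By \eqref{eq:Sigma}, $\sum_k\E[X_k^2]\le\sigma^2$. By Proposition~\ref{prop:contraction} and Lemma~\ref{lem:sg}-(i), $X_k\in\SG(s^2\e^{-k\gamma})$.

We separate small and large values inside the exponential, in the spirit of \cite{fuk}. For $x\in\R$ and $t\ge1$,
\begin{equation}\label{eq:exp}
\e^x\le1+x+x^2+\e^{1+t(x-1)} .
\end{equation}
Indeed, $1+x+x^2$ is positive and dominates $\e^x$ for $x\le1$, while the last term dominates $\e^x$ for $x\ge1$.

Let $|\lambda|\le1/(s\sqrt{2\ell})$ and $t_k=2(\ell+k\gamma)$. Since $\ell\ge1$, we have $1\le t_k\le2\ell\e^{k\gamma}$, so $t_k\lambda^2s^2\e^{-k\gamma}\le1$. Consequently,
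\[
\E[\e^{1+t_k(\lambda X_k-1)}]\le\exp\bigl(1-t_k+t_k^2\lambda^2s^2\e^{-k\gamma}/2\bigr)\le\e^{1-t_k/2}=\gamma\e^{-k\gamma}.
\]
Thus \eqref{eq:exp} gives $\E[\e^{\lambda X_k}]\le1+\lambda^2\E[X_k^2]+\gamma\e^{-k\gamma}$. Multiplying over $k$, and using $1+y\le\e^y$ and $\sum_{k\ge0}\gamma\e^{-k\gamma}\le1+\gamma\le2$, we obtain
\[
\E[\e^{\lambda u^\top J_n}]\le\e^{2+\lambda^2\sigma^2},\qquad|\lambda|\le1/(s\sqrt{2\ell}).
\]
Now let $z=2+\log(2/\delta)$ and define $\lambda>0$ by $1/\lambda=s\sqrt{2\ell}+\sigma/\sqrt z$. Markov's inequality, applied with $\lambda$ and $-\lambda$, shows that
\[
\PP\bigl(|u^\top J_n|>\lambda\sigma^2+z/\lambda\bigr)\le2\e^{2-z}=\delta .
\]
As $\lambda\sigma\le\sqrt z$, the threshold is at most $2\sigma\sqrt z+s\sqrt{2\ell}\,z$. Finally, $\delta<1/4$ implies $\log(2/\delta)>2$, hence $z\le2\log(2/\delta)$. The threshold is therefore at most
\[
2\sqrt2\,\bigl\{\sigma\sqrt{\log(2/\delta)}+s\sqrt\ell\,\log(2/\delta)\bigr\},
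\]
and $2\sqrt2<3$ completes the proof. \qed

\end{document}
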